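# Information Loss in a Gaussian Line Network with Unequal Block Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cascade of identical Gaussian links of capacity $C$ under a per-block power constraint. The designer assigns each node a block length from a finite set $\mathcal N$, and a node may use a different map in each of its blocks. Let $N$ be the largest element of $\mathcal N$ and $\Lambda$ the least common multiple of its elements. We show that the largest number of hops over which the rate $C-\delta$ can be sustained is $\exp\Theta(\delta^2N+\delta^3\Lambda)$, with implied constants depending only on the signal-to-noise ratio. This holds whenever all the lengths exceed $A\log(2|\mathcal N|)$, where $A$ depends on $\delta$ and the signal-to-noise ratio. Consequently, at any fixed positive rate below capacity, the largest block length needed for $n$ hops is $(1+o(1))\log\log n$, whereas a common block length has to grow as $\log n$.

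## I. Introduction

A relay that processes finite blocks occasionally makes an error, and along a line of relays these errors accumulate. Niesen, Fragouli and Tuninetti [2] showed for discrete channels that a block length of order $\log n$ is sufficient, and in many cases necessary, for $n$ hops. Subramanian [3] obtained this scaling for Gaussian links. Subramanian, Vellambi and Land [1] then gave a non-asymptotic bound, which Polyanskiy and Wu [4, Sec. 1.2] strengthened using the Dobrushin coefficient. Bounds for batched codes appear in [5].

All these results assume that the nodes share one block length. Unequal lengths do occur in the protocol of Ling and Scarlett [6], but there each length divides the next. Here we ask how far the bound of [1] can be extended, and improved, when the lengths are unrelated. We find the following.

1. The block length in [1]–[4] cannot be replaced by the largest block length. For Gaussian links, the two lengths $N$ and $N+1$ already support $e^{\Theta(N^2)}$ hops. The lengths $1,\dots,N$ support a number of hops doubly exponential in $N$.
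2. It can be replaced by the least common multiple, but the resulting bound is loose near capacity. We prove a new non-asymptotic bound in which the least common multiple is multiplied by the cube of the gap to capacity.
3. If no length is too short, the new bound and our construction agree up to a constant factor in the exponent.

The construction chooses which node uses which length, and lets a node's map depend on the position of the block. With a common block length, such dependence gives no advantage.

The construction turns the network into a one-dimensional array of unreliable processors. Reliable storage in such arrays by hierarchical simulation is due to Cirel'son [7], with a stretched-exponential lifetime (see [9]), and at constant rate to Gács [8]. We need a lifetime exponential in the size of the array, with an exponent proportional to the redundancy, and we prove this version in full.

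Section II fixes notation and Section III describes the network. Section IV states and proves the results, with the storage lemma deferred to the appendices. Section V compares the results with the earlier bounds.

## II. Notations and Definitions

Logarithms are natural. We write $Q$ for the standard Gaussian tail function, $\mathrm{dist}$ for Hamming distance, and $\mathbf x_J$ for the restriction of $\mathbf x$ to the coordinates in $J$. Further,
$$\mathsf C(P)=\tfrac12\log(1+P),\qquad \mathrm{mmse}(\mathbf X|\mathbf Y)=\mathbb E\|\mathbf X-\mathbb E[\mathbf X|\mathbf Y]\|^2 .$$
The following definitions are used only in the construction. In them, $\mathbb F$ is a finite field of characteristic 2.

**Definition 1.** An *$(m,\ell)$-array* is a row of $m$ sites, each holding a *control symbol* in $\mathbb F$ and a *data word* in $\mathbb F^\ell$. A *location* is a pair consisting of a site and a step $j\ge1$. A *program* assigns to each location an *instruction*, which consists of an address $\alpha\le\ell$ and a map $\mathbb F^4\to\mathbb F^2$. The map takes the control symbols of the site and its two neighbours (0 for a missing neighbour), together with the site's data symbol at $\alpha$. It returns the site's new control symbol and its new data symbol at $\alpha$. All sites act simultaneously.

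**Definition 2.** A *run of grain $u$* of a program is a sequence of configurations, together with a weight $D(\xi)\in\{0\}\cup[u,\infty)$ for each location $\xi$. If $D(\xi)=0$, the instruction at $\xi$ is executed exactly. Otherwise $\xi$ is a *fault*: the new control symbol is arbitrary, and the data word changes in at most $D(\xi)$ positions. We write $D(\mathcal A)=\sum_{\xi\in\mathcal A}D(\xi)$.

**Definition 3.** A random run is *$\lambda$-bounded* if $\mathbb E\,e^{\lambda D(\mathcal A)}\le2^{|\mathcal A|}$ for every finite set $\mathcal A$ of locations.

## III. Network Model

The nodes are $0,1,\dots,n$. Each link adds independent white Gaussian noise of unit variance, the power is $S>0$, and $C=\mathsf C(S)$. Let $\mathcal N$ be a finite set of positive integers, and put
$$N=\max\mathcal N,\qquad \Lambda=\operatorname{lcm}\mathcal N .$$
Node $i<n$ has a block length $N_i\in\mathcal N$. It divides the channel uses into consecutive blocks of that length, starting from the first use.

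Every node has a block boundary at each multiple of $\Lambda$. Successive *frames* of $\Lambda$ uses therefore pass through independent channels, and it suffices to consider one frame.

Node 0 maps a message $W$ from a finite alphabet to $\mathbf X_0\in\mathbb R^\Lambda$. Node $i\ge1$ receives $\mathbf Y_i=\mathbf X_{i-1}+\mathbf Z_i$. In each of its blocks $J$, a relay sends
$$\mathbf X_{i,J}=\varphi_{i,J}(\mathbf Y_{i,J}),$$
where $\varphi_{i,J}$ is any measurable map. Thus a relay carries no data from one block to the next. As in [1], we require $\|\mathbf X_{i,J}\|^2\le N_iS$ for every block of every transmitting node. Decoding to a finite alphabet and re-encoding, as in [1], is a special case, and our construction uses only such maps.

The *rate* of the network is $I(W;\mathbf Y_n)/\Lambda$. Let $n^*(\mathcal N,R)$ be the largest $n$ for which some choice of block lengths, maps and message distribution has rate at least $R$. By data processing, every smaller $n$ is then feasible too.

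## IV. The Main Result and Analysis

**Theorem 1.** *There are $c_1,c_2>0$, depending only on $S$, with the following property. For each $\delta\in(0,C)$ there is $A=A(S,\delta)$ such that every finite set $\mathcal N$ with $\min\mathcal N\ge A\log(2|\mathcal N|)$ satisfies*
$$c_1(\delta^2N+\delta^3\Lambda)\le\log n^*(\mathcal N,C-\delta)\le c_2(\delta^2N+\delta^3\Lambda).$$

Near capacity the upper bound is explicit and needs no condition on $\min\mathcal N$.

**Theorem 2.** *Let $a=4(1+3S)/C$. For every finite $\mathcal N$ and every $\delta$ with $1/\Lambda\le\delta\le1/(17a)$,*
$$n^*(\mathcal N,C-\delta)\le\frac{4C}{\delta}\exp\left(3a^2\delta^2N+34a^3\delta^3\Lambda\right).$$

**Corollary 1.** *Fix $S$ and $R\in(0,C)$, and let $n\to\infty$. Among $n$-hop networks of rate at least $R$, the least possible value of $\max_iN_i$ is $(1+o(1))\log\log n$. If at most $j$ distinct block lengths may be used, with $j$ fixed, it is $\Theta((\log n)^{1/j})$.*

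### A. The upper bound

In a very long network, some pair of consecutive hops loses almost nothing, even when the noise is atypically strong. We show that this is impossible if the noise variance rises by order $\delta$ on a fraction of order $\delta$ of the frame.

The first lemma says that a relay which neither discards much about its input nor forwards much noise must be able to estimate that input. It is related in spirit to the Gaussian relay converse of Wu and Özgür [10].

**Lemma 1.** *Let $\mathbf X$ be a bounded random vector and $\mathbf Y=\mathbf X+\sigma\mathbf Z$, with $\mathbf Z$ standard Gaussian and independent of $\mathbf X$. If $\mathbf X-\mathbf Y-\mathbf U$ is a Markov chain, then*
$$\mathrm{mmse}(\mathbf X|\mathbf Y)\le4\sigma^2\left[I(\mathbf X;\mathbf Y|\mathbf U)+I(\mathbf Y;\mathbf U|\mathbf X)\right].$$

*Proof.* Let $\mu=\mathrm{mmse}(\mathbf X|\mathbf Y)$. Draw $\mathbf X'$ from the law of $\mathbf X$ given $\mathbf Y$, conditionally independently of $(\mathbf X,\mathbf U)$, and put $\mathbf V=\mathbf X'-\mathbf X$. Then $\mathbb E\|\mathbf V\|^2=2\mu$, $\mathbb E\langle\mathbf Y,\mathbf V\rangle=0$ and $\mathbb E\langle\mathbf X,\mathbf V\rangle=-\mu$. Hence $\mathbb E\langle\mathbf Z,\mathbf V\rangle=\mu/\sigma$.

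If $\mathbf Z$ and $\mathbf X'$ were independent given $\mathbf X$, then $\exp(\theta\langle\mathbf Z,\mathbf V\rangle-\theta^2\|\mathbf V\|^2/2)$ would have mean 1. The Donsker–Varadhan inequality therefore gives
$$\theta\mu/\sigma-\theta^2\mu\le I(\mathbf Z;\mathbf X'|\mathbf X).$$
With $\theta=1/(2\sigma)$ this reads $\mu\le4\sigma^2I(\mathbf Y;\mathbf X'|\mathbf X)$. Finally,
$$I(\mathbf Y;\mathbf X'|\mathbf X)\le I(\mathbf Y;\mathbf U|\mathbf X)+I(\mathbf X,\mathbf Y;\mathbf X'|\mathbf U).$$
The last term equals $I(\mathbf Y;\mathbf X'|\mathbf U)$ by conditional independence. This equals $I(\mathbf Y;\mathbf X|\mathbf U)$, since $(\mathbf X',\mathbf Y,\mathbf U)$ and $(\mathbf X,\mathbf Y,\mathbf U)$ have the same law. ∎

**Lemma 2.** *Let $1/\Lambda\le\delta<C$, and write $\mathbf X=\mathbf X_i$ and $\mathbf U=\mathbf Y_{i+2}$. Suppose that*
$$I(W;\mathbf X)\ge(C-\delta)\Lambda,\qquad I(W;\mathbf X)-I(W;\mathbf U)\le\delta\Lambda/w .$$
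*Raise the noise variance of link $i+1$ to $1+\beta$ on a set $J$ of coordinates, where $0<\beta\le1/2$, and keep all maps unchanged. Let $\tilde{\mathbf U}$ be the resulting observation at Node $i+2$. If $w\ge(C/\delta)e^{\beta^2|J|}$, then*
$$I(\mathbf X;\tilde{\mathbf U})\ge(C-4\delta)\Lambda .$$

*Proof.* Let $\rho$ be the likelihood ratio of the modified noise to the true noise, and let $G=\{\rho\le w\}$. Under the modified law $\tilde{\mathbb P}$, the mean of $\rho$ is $(1-\beta^2)^{-|J|/2}\le e^{\beta^2|J|}$. Markov's inequality gives $\tilde{\mathbb P}(G)\ge1-\delta/C$.

Let $d(\mathbf x,\mathbf u)\ge0$ be the relative entropy of $P_{W|\mathbf X=\mathbf x}$ with respect to $P_{W|\mathbf U=\mathbf u}$, both computed in the true network. Then
$$\mathbb E\,d(\mathbf X,\mathbf U)=I(W;\mathbf X)-I(W;\mathbf U).$$
The event $G$ depends only on the noise. Conditioning on it preserves the law of $(W,\mathbf X)$ and the Markov chain $W-\mathbf X-\tilde{\mathbf U}$. A mismatched posterior can only increase the expected relative entropy, so
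$$\tilde{\mathbb P}(G)\left[I(W;\mathbf X)-I(W;\tilde{\mathbf U}|G)\right]\le\tilde{\mathbb E}\left[1_G\,d(\mathbf X,\tilde{\mathbf U})\right]\le w\,\mathbb E\,d(\mathbf X,\mathbf U)\le\delta\Lambda .$$
It follows that
$$I(W;\tilde{\mathbf U})\ge\tilde{\mathbb P}(G)\,I(W;\tilde{\mathbf U}|G)-\log2\ge(C-3\delta)\Lambda-\log 2 .$$
Now use $\log 2\le\delta\Lambda$ and data processing. ∎

*Proof of Theorem 2.* Suppose that a network has rate at least $C-\delta$ and that $n$ exceeds the stated bound. Put $\beta=a\delta$ and $w=\lfloor(n-1)/2\rfloor\ge n/4$.

*Choice of two hops.* The sequence $I(W;\mathbf X_1)\ge I(W;\mathbf Y_3)\ge I(W;\mathbf X_3)\ge\cdots$ stays in $[(C-\delta)\Lambda,\,C\Lambda]$. Hence some $i\in\{1,3,\dots,2w-1\}$ satisfies the two displayed hypotheses of Lemma 2. Write $\mathbf X,\mathbf Y,\mathbf U$ for $\mathbf X_i,\mathbf Y_{i+1},\mathbf Y_{i+2}$.

*Choice of an interval.* Let $K=\max\{N,17a\delta\Lambda\}\le\Lambda$. Group the blocks of Node $i+1$ greedily into intervals $J$ of length at least $K$, and join any remainder to the last interval. Then
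$$K\le|J|\le2K+N\le3N+34a\delta\Lambda. \tag{1}$$
Put $P_J=\mathbb E\|\mathbf X_J\|^2/|J|$. The blocks of Node $i$ that meet $J$ have total length at most $3|J|$, so $P_J\le3S$.

Concavity gives $\sum_J|J|\mathsf C(P_J)\le C\Lambda$. Memorylessness gives $\sum_JI(\mathbf X_J;\mathbf Y_J)\ge(C-\delta)\Lambda$. Therefore some $J$ satisfies
$$I(\mathbf X_J;\mathbf Y_J)\ge(1-2\delta/C)\,|J|\,\mathsf C(P_J)+\delta|J| .$$
Raise the noise variance of link $i+1$ to $1+\beta$ on this $J$, and mark the resulting variables by tildes. From $\log x\ge1-1/x$ and $P\ge2\mathsf C(P)$,
$$\mathsf C(P_J)-\mathsf C\Big(\frac{P_J}{1+\beta}\Big)\ge\frac{\beta P_J}{4(1+3S)}\ge\frac{2\delta}{C}\,\mathsf C(P_J).$$
Since $I(\mathbf X_J;\tilde{\mathbf Y}_J)\le|J|\,\mathsf C(P_J/(1+\beta))$, we obtain
$$I(\mathbf X_J;\mathbf Y_J)-I(\mathbf X_J;\tilde{\mathbf Y}_J)\ge\delta|J| . \tag{2}$$

*The contradiction.* By (1) and the size of $n$, Lemma 2 applies. Node $i+1$ processes $J$ and $J^c$ separately, so
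$$(C-4\delta)\Lambda\le I(\mathbf X_J;\tilde{\mathbf U}_J)+I(\mathbf X_{J^c};\mathbf U_{J^c}).$$
Data processing and the power constraints of the two links give
$$I(\mathbf X_J;\tilde{\mathbf Y}_J)+I(\mathbf X_{J^c};\mathbf U_{J^c})\le C\Lambda,\qquad I(\tilde{\mathbf Y}_J;\tilde{\mathbf U}_J)+I(\mathbf X_{J^c};\mathbf U_{J^c})\le C\Lambda .$$
Subtracting, and using the Markov chain $\mathbf X_J-\tilde{\mathbf Y}_J-\tilde{\mathbf U}_J$, we see that $I(\mathbf X_J;\tilde{\mathbf Y}_J|\tilde{\mathbf U}_J)$ and $I(\tilde{\mathbf Y}_J;\tilde{\mathbf U}_J|\mathbf X_J)$ are both at most $4\delta\Lambda$. Lemma 1 yields
$$\mathrm{mmse}(\mathbf X_J|\tilde{\mathbf Y}_J)\le32(1+\beta)\delta\Lambda .$$
The derivative of mutual information with respect to the inverse noise variance is half the mmse [11], and the mmse is nondecreasing in the noise variance. The left side of (2) is thus at most
$$\frac12\cdot\frac{\beta}{1+\beta}\cdot32(1+\beta)\delta\Lambda=16a\delta^2\Lambda .$$
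Hence $|J|\le16a\delta\Lambda<K$, contradicting (1). ∎

Away from capacity we use the bound of [4, Sec. 1.2]: a link whose input satisfies $\|\mathbf X\|^2\le\Lambda S$ multiplies the information about $W$ by at most $1-2Q(\sqrt{\Lambda S})$. Since $I(W;\mathbf Y_1)\le C\Lambda$, every $\mathcal N$ satisfies
$$n^*(\mathcal N,R)\le1+\frac{\log(C/R)}{2Q(\sqrt{\Lambda S})}. \tag{3}$$

### B. The construction

We regard position within the frame as space and the hop index as time. The following storage lemma is proved in Appendices A and B. It is essential that the constant 128 does not depend on $\varepsilon$.

**Lemma 3.** *Let $\varepsilon\le1/12$ be a power of 2. There are a field $\mathbb F$ and an integer $\ell_0\ge3/\varepsilon$ such that, for every $m\ge\ell_0$, the $(m,\ell_0)$-array has a program and a set of at least $|\mathbb F|^{(1-3\varepsilon)m\ell_0}$ initial configurations with the following property. For each $T\ge2$ there is a decoder that recovers the initial configuration from the configuration after $T$ steps, with error probability at most*
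$$2T\exp(-\lambda\varepsilon m\ell_0/128),$$
*in every $\lambda$-bounded run of grain $\ell_0$ with $\lambda\ge1$.*

**Lemma 4.** *There is $c_0=c_0(S)>0$ such that the following holds for $\varepsilon\in(0,1)$, all sufficiently large $k$, and all $s\le k$. Some code of length $s$ and power $S$ has at least $e^{C(s-\varepsilon k)}$ codewords and maximal error probability at most $e^{-c_0\varepsilon^2k}$.*

*Proof.* If $s\le\varepsilon k$, one codeword suffices. Otherwise put $R=C(1-\varepsilon k/s)$. The random coding bound [12, Sec. 7.4] gives a code of rate $R$ with maximal error probability $O(s)\,e^{-sE_r(R)}$. The Gaussian random coding exponent satisfies $E_r(R)\ge c(C-R)^2$ on $[0,C]$ for some $c=c(S)>0$. Hence $sE_r(R)\ge cC^2\varepsilon^2k$. ∎

The next lemma is where the least common multiple enters.

**Lemma 5.** *There is $c_3=c_3(S)>0$ with the following property. Fix $\varepsilon\le1/12$, $\mathbb F$ and $\ell_0$, and let $A_1$ be sufficiently large in terms of these and $S$. Put*
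$$k=\lceil A_1\log(2|\mathcal N|)\rceil,\qquad m=\frac\Lambda N\Big\lfloor\frac Nk\Big\rfloor,\qquad\nu=\Big\lfloor\frac{(1-4\varepsilon)Ck}{(\ell_0+3)\log|\mathbb F|}\Big\rfloor ,$$
*and suppose that $\min\mathcal N\ge k/\varepsilon$. For every program and every $T$, some network with at least $T$ hops runs $T$ steps of the program on $\nu$ separate $(m,\ell_0)$-arrays. The source sets the initial configurations and the sink obtains the final ones. Each of the $\nu$ runs has grain $\ell_0$ and is $\lambda$-bounded with $\lambda=c_3\varepsilon^2k/(3\ell_0)$.*

*Proof.* The even nodes use block length $N$, and the odd nodes cycle through $\mathcal N$. A *double hop* leads from one even node to the next.

Divide each block of length $N$ into $\lfloor N/k\rfloor$ intervals of length at least $k$. These $m$ intervals are the sites. The first and last positions of a site are its *terminals*, and $k-2$ consecutive interior positions form its *payload*. Unused positions carry zero.

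*Keeping a state.* The blocks of an odd node cut a payload into at most two pieces. The preceding even node encodes the site's state into these pieces, using a code from Lemma 4 on each. The odd node decodes and re-encodes each piece, and the next even node decodes them. Every piece lies inside one block of each of the three nodes. A site can thus keep one of $e^{(1-3\varepsilon)Ck}$ states through a double hop, with error probability at most $4e^{-c_0\varepsilon^2k}$. Even nodes may update the state arbitrarily.

*Exchanging bits.* Let two adjacent sites meet between positions $\tau$ and $\tau+1$. Since $0<\tau<\Lambda$, some length in $\mathcal N$ does not divide $\tau$. An odd node of that length has both positions in one block.

The preceding even node sends a bit from each of the two sites, as $\pm\sqrt S$ at its terminal. The odd node detects the two signs and sends them on in exchanged positions, again with amplitude $\sqrt S$. Each site then receives its neighbour's bit through a binary symmetric channel with crossover probability
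$$p=2Q(\sqrt S)\big(1-Q(\sqrt S)\big)<\tfrac12 .$$
Every pair of adjacent sites can do this once in each cycle of $|\mathcal N|$ double hops. All per-block power constraints hold.

*One step of the arrays.* For each of the $\nu$ arrays, the state of a site contains a data word, a control symbol and room for two received symbols. It also contains two counters in $\{0,\dots,k\}$. This fits when $k$ is large.

Each bit of each control symbol is sent $k$ times to both neighbours, who decide by majority using a freshly reset counter. The instructions are then executed. There are $\nu\log_2|\mathbb F|\le2Ck$ control bits per site, so a step takes at most $2Ck^2|\mathcal N|$ double hops.

*Faults.* A site *slips* in a step if one of its pieces is decoded wrongly, or if at least half the copies of some incoming bit are flipped.

Given the past, the payload errors of different sites and the bit flips in one double hop involve disjoint noise coordinates. They are therefore conditionally independent, with the probability bounds above. By sequential coupling, the whole family of these events is dominated by an independent family. Slips at different locations are increasing functions of disjoint subfamilies. By the union bound and Hoeffding's inequality, slips are dominated by independent events of probability
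$$\pi=8Ck^2|\mathcal N|e^{-c_0\varepsilon^2k}+4Ck\,e^{-2(1/2-p)^2k}.$$
Let $c_3=\frac12\min\{c_0,(1/2-p)^2\}$. Since $|\mathcal N|\le e^{k/A_1}$, we have $\pi\le\frac14e^{-c_3\varepsilon^2k}$ for large $A_1$.

Give a location weight $\ell_0$ if its site or a neighbour slips in that step, and weight 0 otherwise. This defines a run of grain $\ell_0$. Each slip contributes at most $3\ell_0$ to $D(\mathcal A)$, and slips at no more than $3|\mathcal A|$ locations matter. Hence
$$\mathbb E\,e^{\lambda D(\mathcal A)}\le(1+\pi e^{3\lambda\ell_0})^{3|\mathcal A|}\le(5/4)^{3|\mathcal A|}\le2^{|\mathcal A|}.\qquad∎$$

*Proof of Theorem 1.* Since $\Lambda\ge N\ge A\log2$, we may assume that $N$ and $\Lambda$ are large in terms of $S$ and $\delta$.

If $\delta\le1/(17a)$, the upper bound follows from Theorem 2, because $\delta^2N$ absorbs $\log(4C/\delta)$. For larger $\delta$, inequality (3) gives $\log n^*\le S\Lambda\le(17a)^3S\delta^3\Lambda$.

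For the lower bound, let $\varepsilon$ be the power of 2 with $\delta/(24C)<\varepsilon\le\delta/(12C)$. We give two networks.

In the first, every node decodes and forwards the code of Lemma 4 with $s=k=N$, and the blocks carry independent uniform messages. Over $\lfloor\varepsilon e^{c_0\varepsilon^2N}\rfloor$ hops, each block is in error with probability at most $\varepsilon$. By Fano's inequality the rate is at least $C-\delta$. Thus
$$\log n^*\ge c_0\varepsilon^2N/2. \tag{4}$$

For the second, take $\mathbb F$ and $\ell_0$ from Lemma 3. Choose $A_1$ so large that Lemma 5 holds, $\lambda\ge1$, and $\nu(\ell_0+3)\log|\mathbb F|\ge(1-5\varepsilon)Ck$. Then choose $A$ so large that $\min\mathcal N\ge k\ell_0$. This gives $m\ge\ell_0$ and $mk\ge(1-\varepsilon)\Lambda$.

Run the program of Lemma 3 on all $\nu$ arrays for $T=\lceil\exp(c_3\varepsilon^3\Lambda/1000)\rceil$ steps. Let $W$ be uniform over the $\nu$-tuples of admissible initial configurations. Then
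$$H(W)\ge\nu(1-3\varepsilon)m\ell_0\log|\mathbb F|\ge(1-10\varepsilon)C\Lambda .$$
The sink recovers $W$ except with probability $2\nu T\exp(-c_3\varepsilon^3\Lambda/768)$. As $\nu\le2C\Lambda$, this is at most $\varepsilon$ for large $\Lambda$. By Fano's inequality the rate is at least $(1-12\varepsilon)C\ge C-\delta$. Thus
$$\log n^*\ge c_3\varepsilon^3\Lambda/1000. \tag{5}$$
Averaging (4) and (5) completes the proof. ∎

*Proof of Corollary 1.* By (3), $\log n\le S\Lambda+O(1)$. If all lengths are at most $N$, then $\Lambda\le\operatorname{lcm}(1,\dots,N)=e^{(1+o(1))N}$ by the prime number theorem. With at most $j$ lengths, $\Lambda\le N^j$. This proves necessity.

For sufficiency, apply Theorem 1 to the integers in $(N/2,N]$. Their least common multiple is $\operatorname{lcm}(1,\dots,N)$, because every positive integer up to $N$ has a multiple among them. For the second statement, use $j$ distinct primes in $(N/2,N]$. Both sets satisfy the hypothesis of Theorem 1 when $N$ is large. ∎

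## V. Discussion

The bounds of [1] and [4] apply to unequal block lengths only if a whole frame is treated as one block. The stronger of the two gives $\log n^*\le(S/2+o(1))\Lambda$, however close the rate is to capacity. In the other direction, decode-and-forward gives $\log n^*=\Omega(\delta^2N)$. The table compares these bounds on $\log n^*$ with ours, for fixed $\delta$ and large $N$.

| Block lengths | Decode-and-forward | Bound from [4] | Theorem 1 |
|---|---|---|---|
| $N$ | $\Omega(\delta^2N)$ | $O(N)$ | $\Theta(\delta^2N)$ |
| $N-1,\ N$ | $\Omega(\delta^2N)$ | $O(N^2)$ | $\Theta(\delta^3N^2)$ |
| all of $(N/2,N]$ | $\Omega(\delta^2N)$ | $O(\Lambda)$ | $\Theta(\delta^3\Lambda)$, with $\Lambda=e^{(1+o(1))N}$ |

A common block length $\Lambda$ would give $\Theta(\delta^2\Lambda)$. When $N\le\delta\Lambda$, short unequal blocks therefore imitate one long block at the cost of a factor of order $\delta$ in the exponent. The same cubic behaviour appears in Forney's exponent for concatenated codes [13]. Theorem 2 shows that here it is forced for all relay maps. The leading constant in the $\log\log n$ law depends on neither the rate nor the signal-to-noise ratio.

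The constant $A$ is large, and the construction is not meant as a practical code. Each relay must know the index of the current block within the frame, which takes $O(\log\Lambda)=O(N)$ bits. We have not determined the best values of $c_1$ and $c_2$, nor whether Corollary 1 remains true when each relay must use one map in all its blocks.

## References

[1] R. Subramanian, B. N. Vellambi and I. Land, "Information loss due to finite block length in a Gaussian line network: An improved bound," arXiv:1301.6255, 2013.

[2] U. Niesen, C. Fragouli and D. Tuninetti, "On capacity of line networks," *IEEE Trans. Inf. Theory*, vol. 53, no. 11, 2007.

[3] R. Subramanian, "The relation between block length and reliability for a cascade of AWGN links," *Int. Zurich Seminar on Communications*, pp. 71–74, 2012.

[4] Y. Polyanskiy and Y. Wu, "Dissipation of information in channels with input constraints," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, 2016; arXiv:1405.3629.

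[5] S. Yang, J. Wang, Y. Dong and Y. Zhang, "Capacity scalability of line networks with batched codes," arXiv:2105.07669.

[6] Y. H. Ling and J. Scarlett, "Simple coding techniques for many-hop relaying," arXiv:2112.07120.

[7] B. S. Cirel'son, "Reliable storage of information in a system of unreliable components with local interactions," *Lecture Notes in Mathematics*, vol. 653, 1978.

[8] P. Gács, "Reliable cellular automata with self-organization," *J. Stat. Phys.*, vol. 103, 2001; arXiv:math/0003117.

[9] S. Balasubramanian, M. Davydova and E. Lake, "A local automaton for the 2D toric code," arXiv:2412.19803.

[10] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[11] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

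[12] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[13] G. D. Forney, *Concatenated Codes*, MIT Press, 1966.

[14] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*, 1956.

[15] E. R. Berlekamp, *Algebraic Coding Theory*, McGraw-Hill, 1968.

[16] M. G. Taylor, "Reliable information storage in memories designed from unreliable components," *Bell Syst. Tech. J.*, vol. 47, 1968.

[17] G. Zémor, "On expander codes," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, 2001.

[18] R. M. Roth and V. Skachek, "Improved nearly-MDS expander codes," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, 2006.

[19] A. Marcus, D. Spielman and N. Srivastava, "Interlacing families IV: Bipartite Ramanujan graphs of all sizes," *SIAM J. Comput.*, vol. 47, no. 6, 2018.

## Appendix A. One Level of Simulation

We let groups of sites simulate single sites of a coarser array. The aim is to increase the grain while barely increasing the total weight of the faults. The division of a site into a small active part and a passive memory follows [8, Sec. 2.2.1]. Replication with voting goes back to [14].

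*Sequential computation.* A group of $B\ge3$ consecutive sites can execute a straight-line program whose $B$ variables are its control symbols. An operation does one of three things:

- it replaces a variable by a function of itself and two others;
- it reads a specified data symbol into a variable;
- it adds a variable to a specified data symbol.

To perform it, move the variables into place by adjacent swaps, execute the instruction, and swap back. This takes $O(B)$ steps. In the same way, a variable can be copied from an adjacent group.

The schedule is fixed in advance. A fault at $\xi$ therefore *hits* only one variable, namely the one occupying that site after the step. It also changes at most $D(\xi)$ data symbols.

**Lemma 6.** *There are absolute constants $b,b'\in\mathbb N$ such that the following holds for all sufficiently large integers $u\ge|\mathbb F|$ and all $\ell\le u^b$. Put $B=u^b$. Every program of the $(\lfloor m/B\rfloor,B\ell)$-array, with any initial configuration, can be simulated on the $(m,\ell)$-array. One simulated step takes a round of a fixed number (at least two) of steps. Every run of grain $u$, with weights $D$, determines a simulated run of grain $u^2$, with weights $D'$, such that:*

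1. *For every finite set $\mathcal A'$ of simulated locations there is a set $\mathcal A$ of locations, not depending on the run, with $|\mathcal A|\le u^{b'}|\mathcal A'|$ and $D'(\mathcal A')\le(1+13/u)D(\mathcal A)$.*
2. *If rounds $j-1$ and $j$ contain no fault, then neither does simulated step $j$. Moreover, each simulated data word then equals the data held by its group at the end of round $j$.*

*Proof.* Put $t=u^2$, $r=6t+1$ and $\ell'=B\ell$. Divide the sites into groups of $B$, and ignore any remainder.

*Syndromes.* Let $\gamma$ be a primitive element of the smallest extension of $\mathbb F$ with more than $\ell'$ elements. For $x\in\mathbb F^{\ell'}$ define the BCH syndrome
$$Hx=\Big(\sum_\alpha x_\alpha\gamma^{i\alpha}\Big)_{1\le i\le2ut}.$$
No nonzero word of Hamming weight at most $2ut$ has syndrome zero. Let $\mathrm{dec}(s)$ be the word of Hamming weight at most $t$ with syndrome $s$ if there is one, and 0 otherwise.

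Algebraic decoding [15], followed by a check of the answer, computes $\mathrm{dec}(s)$ as a list of address–value pairs. As a straight-line program it needs $\mathrm{poly}(u,\log\ell')$ variables and $\mathrm{poly}(u,\ell')$ operations.

*Replicas.* The variables of a group are divided among $r$ *replicas* and one *port*. Each replica keeps its own version of the simulated control symbol $c$ and of a syndrome $s$, and has its own workspace. Every subroutine initializes the workspace it uses. Initially the group's data equal the simulated word $x^0$, and every replica holds the initial control symbol and $s=Hx^0$.

A *vote* on a variable consists of $t+1$ passes. In a pass, each replica in turn copies all $r$ versions into its workspace and replaces its own version by the most frequent value. Ties are broken by a fixed order.

*A round.* To simulate an instruction with address $\alpha$, a group performs four stages. All groups follow the same timetable, idling where necessary.

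1. **Fetch.** Each replica copies $c$ from the replica with the same index in each adjacent group, obtaining $c_-$ and $c_+$ (0 for a missing group). The replicas then vote on $c_-,c,c_+$ and on every symbol of $s$.
2. **Read.** Each address has a time slot in which the port reads its data symbol, and the replicas copy it and vote. Call the resulting word $y$. Each replica accumulates $Hy$ and keeps $y_\alpha$.
3. **Compute.** Each replica finds $e=\mathrm{dec}(Hy-s)$ and applies the instruction to $c_-,c,c_+$ and $(y-e)_\alpha$. Let $x$ be $y-e$ with the new symbol at $\alpha$. The replica stores the new $c$, the syndrome $s=Hx$, and $x-y$ in a list with room for $t+1$ address–value pairs. It never needs to store $x$ or $y$.
4. **Write.** Each address has a time slot in which every replica proposes the value listed for that address, or 0 if there is none. If a strict majority proposes the same value, the port adds it to the data symbol.

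For large $u$ we have $\log\ell'\le2b\log u\le u$. The number of variables is then bounded by a polynomial in $u$ that does not depend on $b$, and we fix $b$ so that it is at most $u^b$. The number of locations in one round of one group is also polynomial in $u$.

*The simulated configuration.* Consider round $j$ of one group. Let it contain $f$ faults of total weight $F$, so that $F\ge uf$. Call it *light* if $f\le t$ and *heavy* otherwise. The initial configuration counts as a fault-free round 0. A replica is *intact* if none of its variables is hit during the round.

In a light round, every vote has a fault-free pass. During that pass the winning value cannot change, so all replicas agree at its end. The intact replicas are a strict majority, so they keep this value for the rest of the vote. Similarly, if more than $r/2$ intact replicas agree before a vote, then their value is its outcome.

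It follows that in a light round all intact replicas obtain the same $y$, $e$, $c$ and $x$. We define the simulated state $(c^j,x^j)$ to be this $c$ and $x$. Let $z^j$ be the data actually held by the group after round $j$. For a heavy round we define $(c^j,x^j)=(0,z^j)$.

*Counting data errors.* Put $g_j=\mathrm{dist}(z^j,x^j)$. Put $h_j=\mathrm{dist}(y,z^{j-1})$ for a light round and $h_j=\mathrm{dist}(z^j,z^{j-1})$ for a heavy one. We claim that
$$g_j+h_j\le F+4f\le(1+4/u)F. \tag{6}$$

Suppose that the round is light, and take an address whose read and write slots are both fault-free. It contributes to $h_j$ only if a fault changed its symbol before it was read. It contributes to $g_j$ only if a fault changed its symbol afterwards. These addresses therefore contribute at most $F$ in total. There are at most $f$ other addresses, and each contributes at most 2.

Suppose that the round is heavy. Faults change at most $F$ symbols, and at most $f$ write slots contain a fault. Any other changed address appears in more than $r/2$ lists during its write slot. In Stage 4 the lists change only through faults, so at most $r+f$ lists ever occur. The number of such addresses is therefore at most
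$$\frac{2(r+f)(t+1)}r\le2(t+1)+f\le3f .$$
This proves (6).

*The simulated weights.* The *neighbourhood* of round $j$ of a group consists of rounds $j-1$ and $j$ of that group and of the adjacent groups. Call the round *calm* if every round in its neighbourhood is light. With $E=g_{j-1}+h_j$, define
$$D'=\begin{cases}0,&\text{calm and }E\le t,\\ (1+2/u)E,&\text{calm and }E>t,\\ E+t+1,&\text{not calm.}\end{cases}$$
Nonzero values are at least $t=u^2$. We check the remaining requirements of Definition 2.

In a calm round, at least $r-3t>r/2$ intact replicas enter each vote of Stage 1 with the correct value. For $c_\pm$, we exclude at most $t$ indices for the present round and $t$ for each of the adjacent group's two rounds. For $c$ and $s$, we exclude at most $t$ for each of the group's own two rounds. Stage 1 thus yields the simulated control symbols of step $j-1$ and $s=Hx^{j-1}$. Also $\mathrm{dist}(y,x^{j-1})\le E$. There are three cases.

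- If $E\le t$, then $y-e=x^{j-1}$, and the instruction is executed exactly.
- If $t<E\le ut$, then either $e=0$ or, by the distance property of $H$, $y-e=x^{j-1}$. Hence $\mathrm{dist}(x^j,x^{j-1})\le E+1\le D'$.
- If $E>ut$, then $\mathrm{dist}(x^j,x^{j-1})\le E+t+1\le D'$.

In a round that is not calm, $\mathrm{dist}(x^j,x^{j-1})$ is at most $E+t+1$ if the round is light, and at most $E$ if it is heavy. So we have a run of grain $u^2$.

Finally, let $\mathcal A$ consist of all locations in the neighbourhoods of the members of $\mathcal A'$. In the sum of $E$ over $\mathcal A'$, each $g_j$ and each $h_j$ of each group occurs at most once. By (6), that sum is at most $(1+4/u)D(\mathcal A)$. A heavy round has weight at least $u(t+1)$ and lies in at most six neighbourhoods. Therefore
$$D'(\mathcal A')\le\left[(1+2/u)(1+4/u)+6/u\right]D(\mathcal A)\le(1+13/u)D(\mathcal A)$$
for $u\ge8$. This is property 1. Property 2 follows from (6) with $F=0$. ∎

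## Appendix B. Proof of Lemma 3

We iterate Lemma 6 and store a codeword in the top array. As in Taylor's memory [16], the word is refreshed by a local decoder. We use Zémor's decoder [17], with the edges at a vertex grouped into one symbol as in [18].

*The hierarchy.* Put $\Delta=128/\varepsilon^2$, and let $\mathbb F$ be the extension of degree $\Delta$ of $\mathrm{GF}(\Delta)$. Let $u_0=\ell_0$ be sufficiently large in terms of $\varepsilon$, and put $m_0=m$. As long as $m_i\ge u_i^{b+2}$, apply Lemma 6 to obtain
$$u_{i+1}=u_i^2,\qquad\ell_{i+1}=u_i^b\ell_i,\qquad m_{i+1}=\lfloor m_i/u_i^b\rfloor .$$
The inequalities $\ell_i\le u_i^b$ and $m_i\ge u_i$ are preserved. The process stops at a level $L$ with $u_L\le m_L<u_L^{b+2}$. Level $i$ discards at most a fraction $u_i^{-2}$ of the data symbols. The top array therefore has $M=m_L\ell_L\ge(1-\varepsilon)m\ell_0$ data symbols.

*Propagation of the moment bound.* Consider a $\lambda'$-bounded run of grain $u$, with $\lambda'\ge1/2$. If the set of faults in $\mathcal A$ is $\mathcal B$, then $D(\mathcal A)=D(\mathcal B)\ge u|\mathcal B|$. Summing over $\mathcal B$ gives
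$$\mathbb E\,e^{\lambda'(1-u^{-1/2})D(\mathcal A)}\le\sum_{\mathcal B\subseteq\mathcal A}e^{-\lambda'\sqrt u\,|\mathcal B|}\,\mathbb E\,e^{\lambda'D(\mathcal B)}\le\exp\left(2e^{-\sqrt u/2}|\mathcal A|\right). \tag{7}$$
For large $u$ we have $2e^{-\sqrt u/2}u^{b'}\le\log2$. By (7) and property 1 of Lemma 6, the run at level $i$ is $\lambda_i$-bounded, where $\lambda_0=\lambda$ and
$$\lambda_{i+1}=\lambda_i\,\frac{1-u_i^{-1/2}}{1+13/u_i}.$$
For large $u_0$, the product of all these factors is at least $1/2$. Hence $\lambda_i(1-u_i^{-1/2})\ge\lambda/2$ for every $i$, which also justifies each use of (7).

*The code.* By [19], there is a $\Delta$-regular bipartite multigraph with $M$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt\Delta$. For a set $V$ of vertices on one side, let $\Gamma(V)$ be the set of vertices with more than $\varepsilon\Delta/2$ edges to $V$.

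The squared deviations of these edge counts from their mean $\Delta|V|/M$ sum to at most $4\Delta|V|$. If $|V|\le\varepsilon M/4$, it follows that
$$|\Gamma(V)|\le\frac{4\Delta|V|}{(\varepsilon\Delta/4)^2}=\frac{|V|}2. \tag{8}$$

Label the edges by elements of $\mathrm{GF}(\Delta)$. The $\Delta$ labels at a left vertex form one data symbol. A labelling is a *codeword* if the labels at every vertex belong to a fixed Reed–Solomon code of length $\Delta$ with $\varepsilon\Delta$ check symbols. This local code corrects $\varepsilon\Delta/2$ errors. Counting constraints, there are at least
$$|\mathbb F|^{(1-2\varepsilon)M}\ge|\mathbb F|^{(1-3\varepsilon)m\ell_0}$$
codewords. Each one, encoded down the hierarchy, gives an initial configuration.

*The program.* The top array acts as one sequential computer and repeats *sweeps*. A sweep visits every right vertex and then every left vertex. A visit reads the labels at the vertex, decodes the local code, and writes the decoded labels. It touches at most $\Delta$ data symbols. Its numbers of variables and operations depend only on $\varepsilon$, so we may assume that both are at most $u_0$.

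The number of locations in a sweep is then at most a fixed power of $u_L$. By (7) and Markov's inequality, the total weight $F$ of a given sweep satisfies
$$\mathbb P(F>\varepsilon M/32)\le2e^{-\lambda\varepsilon M/64}\le2e^{-\lambda\varepsilon m\ell_0/128}. \tag{9}$$

*Effect of a sweep.* Suppose that at most $\varepsilon M/8$ data symbols are wrong at the start of a sweep, and that $F\le\varepsilon M/32$. Call a left vertex *damaged* if, during the sweep, a fault changes its symbol or a visit containing a fault touches it. There are at most $F+\Delta F/u_L\le2F\le\varepsilon M/16$ damaged vertices. Let $V$ consist of these and the initially wrong vertices, so that $|V|\le\varepsilon M/4$.

A fault-free visit to a right vertex outside $\Gamma(V)$ sees at most $\varepsilon\Delta/2$ wrong labels, and restores all its labels. After the right visits, every wrong edge therefore has a damaged left end or a right end in $\Gamma(V)$. The left visits then restore every undamaged vertex outside $\Gamma(\Gamma(V))$. By (8), at most
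$$\varepsilon M/16+|V|/4\le\varepsilon M/8$$
symbols are wrong at the end of the sweep. If the sweep has no fault, the same argument shows that the number of wrong symbols falls by a factor of at least 4.

*Decoding.* Given the configuration at level 0 after $T\ge2$ steps, the decoder continues the program without faults. The extended run is still $\lambda$-bounded.

If the faults at one level lie in its first $T$ steps, then by property 2 of Lemma 6 those at the next level lie in its first $\lceil T/2\rceil+1\le T$ steps. So only the first $T$ sweeps of the top array can contain faults. By (9), they all have weight at most $\varepsilon M/32$, except with probability
$$2Te^{-\lambda\varepsilon m\ell_0/128}.$$
Outside this event, the top array holds the original codeword after $T+M$ sweeps. By property 2 applied at each level, the data in use at level 0 then equal this codeword, and the decoder reads it off. ∎
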